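# THE BOULIGAND JACOBIAN OF A LIPSCHITZ SYMMETRIC-MATRIX FUNCTION: SHARP BOUNDS, REALIZATION, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz function $f:\mathbb R\to\mathbb R$ acts on real symmetric matrices through their eigenvalues. Chen, Qi, and Tseng described the Bouligand Jacobian of the resulting matrix function when $f'$ has one-sided limits, and asked whether a tractable description exists for every $f$. The answer is no if tractability includes a membership test: for one everywhere differentiable, locally Lipschitz $f$ given by a closed formula, membership in the Bouligand Jacobian at the $2\times2$ zero matrix is undecidable. We also study what remains true in general. The Hadamard multipliers representing this Jacobian satisfy a cubic equation for every four indices that belong to one eigenvalue. The resulting bound is the best possible in terms of the Bouligand subdifferential of $f$ at that eigenvalue, and it is exact at every matrix for a Baire generic $f$ with slopes in $[a,b]$. For functions with slopes in $[a,b]$, we characterize by three closure rules the families of multipliers with diagonal in $(a,b)$ that occur at a fixed eigenvalue. It follows that the Bouligand Jacobian at the zero matrix of order $n\ge2$ is not determined by those of smaller orders together with the Clarke Jacobians at zero of all orders.

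**Key words.** symmetric-matrix-valued function, generalized Jacobian, divided difference, slope variety, undecidability

**AMS subject classifications.** 49J52, 15A16, 26A16, 03D35

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, and let $\mathcal O^n$ be the orthogonal group. A function $f:\mathbb R\to\mathbb R$ induces a mapping $f^\square:\mathcal S^n\to\mathcal S^n$ by

$$f^\square\big(p\,\mathrm{diag}[\lambda_1,\dots,\lambda_n]p^T\big):=p\,\mathrm{diag}[f(\lambda_1),\dots,f(\lambda_n)]p^T,\qquad p\in\mathcal O^n. \tag{1}$$

For a strictly continuous (that is, locally Lipschitz) mapping $F$, the Bouligand Jacobian at $x$ is

$$\partial_BF(x):=\Big\{\lim_{k\to\infty}\nabla F(x^k)\ \Big|\ x^k\to x,\ F\text{ is differentiable at }x^k\Big\}. \tag{2}$$

Its convex hull is the Clarke Jacobian $\partial F(x)$.

Chen, Qi, and Tseng [4] proved that strict continuity passes from $f$ to $f^\square$. They also showed [4, Lem. 4.7] that each element of $\partial_Bf^\square(x)$ has the form

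$$T_{p,c}h:=p\big(c\circ(p^Thp)\big)p^T, \tag{3}$$

where $x=p\,\mathrm{diag}[\lambda]p^T$ and $\circ$ is the entrywise product. The entry $c_{ij}$ is a divided difference of $f$ when $\lambda_i\ne\lambda_j$, and it lies in $\partial f(\lambda_i)$ otherwise. They determined exactly which $c$ occur [4, Prop. 4.8] under a hypothesis equivalent to the following, for every $\xi$:

$$\lim_{\zeta\uparrow\xi}f'(\zeta)\ \text{ and }\ \lim_{\zeta\downarrow\xi}f'(\zeta)\ \text{ exist along the points of differentiability.} \tag{4}$$

Immediately after their Lemma 4.7, they asked whether a tractable characterization can be found for every strictly continuous $f$.

The other exact results known to us stay within (4) when specialized to (1). Pang, Sun, and Sun [10] and Malick and Sendov [6] treat $f=\max\{0,\cdot\}$. Ding, Sun, Sun, and Toh [5] treat general spectral operators and reduce the Bouligand Jacobian to that of the directional derivative. They assume that the first-order remainder is strictly differentiable at zero, which in the setting of (1) is again (4).

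In this paper we drop (4) and obtain three kinds of results.

First, we find the best possible form of [4, Lem. 4.7]. Whenever four distinct indices $i,j,k,l$ belong to the same eigenvalue,

$$(c_{il}-c_{ij})(c_{jl}-c_{jk})(c_{kl}-c_{ki})=(c_{jl}-c_{ij})(c_{kl}-c_{jk})(c_{il}-c_{ki}). \tag{5}$$

Apart from (5) and the ranges of the entries, nothing more about the block of an eigenvalue can be deduced from $\partial_Bf$ at that eigenvalue. For a generic function with slopes in $[a,b]$, these conditions characterize $\partial_Bf^\square(x)$ for every $x$ (Proposition 4.1 and Corollary 4.4).

Second, we characterize the families of multipliers that an individual function with slopes in $[a,b]$ can produce at an eigenvalue, among multipliers with diagonal in $(a,b)$ (Proposition 4.2). The freedom is large enough that the Jacobian at zero can be altered in order $n$ without changing it in any smaller order, and without changing any Clarke Jacobian at zero (Corollary 4.5).

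Third, we answer the question of [4] in the negative. We take it that a tractable characterization must at least allow one to test, for a fixed and explicitly given $f$, whether a rational linear mapping belongs to $\partial_Bf^\square(0)$. Proposition 5.1 gives a closed formula for an $f$ that admits no such test in order two, although $\partial_Bf(0)$ is an explicit interval. For a second function, Proposition 5.2 shows that the nonsingularity condition used in generalized Newton methods [11] is undecidable as well.

Several ingredients have precedents. Equation (5) is the relation among the six slopes of four points in the plane. Martin [7, 8] described the variety of slopes of $n$ points by equations indexed by wheel graphs, of which (5) is the smallest. Sinha [13] characterized limits of oriented directions between points by conditions on at most four points. Our Lemma 3.1 is close to both results. We prove it directly because we need real limits of unoriented slopes, and its second step is a known fact about symbolic ultrametrics [2]. The Baire category argument follows the theme of Borwein and Wang [3], who showed that generic Lipschitz functions have maximal Clarke subdifferentials. Bartl and Fabian [1] realized prescribed Clarke Jacobians by general Lipschitz mappings, which need not have the form (1). The encoding of a Diophantine equation by sines in section 5 is Richardson's idea [12].

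We follow the notation of [4], except that we use a single diagonal block, since $f^\square$ acts on blocks separately. We write $T_c:=T_{I,c}$. The set of points where $f$ is differentiable is $D_f$. We put $f[\xi,\zeta]:=(f(\xi)-f(\zeta))/(\xi-\zeta)$ for $\xi\ne\zeta$, and $f[\xi,\xi]:=f'(\xi)$ for $\xi\in D_f$. For $\lambda\in D_f^n$, the matrix $f^{[1]}(\lambda)$ has entries $f[\lambda_i,\lambda_j]$. For $a<b$, we denote by $\mathcal F(a,b)$ the set of all $f$ with $f(0)=0$ and $a\le f[\xi,\zeta]\le b$ for all $\xi\neq\zeta$. It is a compact metrizable space under locally uniform convergence. Piecewise linear functions are understood to be continuous.

## 2. Basic properties

In this section we reduce the problem to limits of matrices of divided differences. Throughout, $f$ is strictly continuous. We use the following result of [4, Props. 4.3 and 4.6].

**LEMMA 2.1.** *The mapping $f^\square$ is strictly continuous. It is differentiable at $x=p\,\mathrm{diag}[\lambda]p^T$ if and only if $\lambda\in D_f^n$, and then $\nabla f^\square(x)=T_{p,f^{[1]}(\lambda)}$.*

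For $\xi\in\mathbb R$, define

$$\mathcal L_n(f,\xi):=\Big\{\lim_{k\to\infty}f^{[1]}(\lambda^k)\ \Big|\ \lambda^k\in D_f^n,\ \lambda^k\to(\xi,\dots,\xi)\Big\}.$$

In particular, $\mathcal L_1(f,\xi)=\partial_Bf(\xi)$. The next lemma shows that these sets carry the same information as the Jacobians at scalar matrices.

**LEMMA 2.2.**

(a) *Let $x\in\mathcal S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then $\partial_Bf^\square(x)$ consists of all $T_{p,c}$ such that $x=p\,\mathrm{diag}[\lambda]p^T$, $c_{ij}=f[\lambda_i,\lambda_j]$ whenever $\lambda_i\ne\lambda_j$, and the diagonal block of $c$ belonging to each eigenvalue $\xi$, of multiplicity $m$, lies in $\mathcal L_m(f,\xi)$.*

(b) *If $c,e\in\mathcal S^n$ and $T_c=T_{p,e}$, then $c$ and $e$ differ by a permutation of the indices. Consequently, $T_c\in\partial_Bf^\square(\xi I)$ if and only if $c\in\mathcal L_n(f,\xi)$.*

*Proof.* (a) Let $x^k=p_k\,\mathrm{diag}[\lambda^k]p_k^T$ be points of differentiability tending to $x$, with eigenvalues in nonincreasing order. Then $\lambda^k\to\lambda$. Both $p_k$ and $f^{[1]}(\lambda^k)$ are bounded, so they converge along a subsequence. By Lemma 2.1, every limit of $\nabla f^\square(x^k)$ has the stated form. Conversely, choose a defining sequence for each diagonal block of $c$, concatenate these sequences to form $\lambda^k$, and take $x^k=p\,\mathrm{diag}[\lambda^k]p^T$.

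(b) We have $c\circ(php^T)=p(e\circ h)p^T$ for all $h$. Taking $h$ supported on the entries $(k,l)$ and $(l,k)$ gives

$$(c_{ij}-e_{kl})(p_{ik}p_{jl}+p_{il}p_{jk})=0\qquad\forall\, i,j,k,l.$$

Since $\det p\ne0$, we may permute the columns of $p$, together with the indices of $e$, so that all $p_{ii}\neq0$. Then $c_{ii}=e_{ii}$. Let $i\ne j$. If $p_{ij}p_{ji}=0$, the quadruple $(i,j,i,j)$ gives $c_{ij}=e_{ij}$. Otherwise the quadruples $(i,j,i,i)$ and $(i,i,i,j)$ give $c_{ij}=e_{ii}=c_{ii}=e_{ij}$. The last assertion follows from (a). ∎

We need two operations on matrices. For $c\in\mathcal S^n$ and any map $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$, we call $[c_{\sigma(i)\sigma(j)}]_{i,j=1}^m$ a *reindexing* of $c$. Thus indices may be permuted, deleted, or repeated. For $v\in\mathbb R^n$ and $e\in\mathcal S^m$, let

$$c\oplus_ve:=\begin{bmatrix}c&v\mathbf 1^T\\ \mathbf 1v^T&e\end{bmatrix},$$

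where $\mathbf 1$ is the vector of ones. The case $v=0$ is the direct sum.

**LEMMA 2.3.** *The sets $\mathcal L_n(f,\xi)$ are compact, and their union is closed under reindexing. For each $c\in\mathcal L_n(f,\xi)$ there is a $v\in\mathbb R^n$ such that $c\oplus_ve\in\mathcal L_{n+m}(f,\xi)$ for all $m$ and all $e\in\mathcal L_m(f,\xi)$.*

*Proof.* Boundedness follows from strict continuity, and closedness from a diagonal argument. Reindexing $c$ corresponds to reindexing the vectors $\lambda^k$.

Let $c=\lim f^{[1]}(\lambda^k)$, and pass to a subsequence along which each limit $v_i:=\lim f[\lambda_i^k,\xi]$ exists. Let $e=\lim f^{[1]}(\mu^l)$. The function $f[\lambda_i^k,\cdot]$ is continuous because $\lambda_i^k\in D_f$. Hence there is an $l(k)\ge k$ with

$$\big|f[\lambda_i^k,\mu_j^{l(k)}]-f[\lambda_i^k,\xi]\big|<1/k\qquad\forall\, i,j.$$

Then $f^{[1]}(\lambda^k,\mu^{l(k)})\to c\oplus_ve$. ∎

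This proof already shows that, among directionally differentiable functions, (4) is necessary for the formula in [4, Prop. 4.8]. Indeed, suppose that $f'(\zeta^k)\to d$ with $\zeta^k\downarrow\xi$. Taking $c=e=[d]$ produces a member of $\mathcal L_2(f,\xi)$ whose diagonal entries equal $d$ and whose off-diagonal entry is the right derivative $f'_+(\xi)$. In that formula the off-diagonal entry always lies between the diagonal entries. By Lemma 2.2(b), its validity forces $d=f'_+(\xi)$. The same argument applies on the left.

## 3. Approximation results for slope matrices

In this section we show that the solutions of (5) can be approximated by divided differences of piecewise linear functions.

A *drawing* of $c\in\mathcal S^n$ on a set of indices is a family of points $z_i=(\lambda_i,\eta_i)\in\mathbb R^2$, not necessarily distinct, such that

$$\eta_i-\eta_j=c_{ij}(\lambda_i-\lambda_j)$$

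for all $i,j$ in that set. The diagonal of $c$ plays no role here, and distinct points of a drawing have distinct abscissas. We call $c$ *proper* if it has a drawing by $n$ distinct points.

Consider four distinct indices $i,j,k,l$, and translate a drawing so that $z_l=0$. Then $\eta_i=c_{il}\lambda_i$, and likewise for $j$ and $k$. The remaining conditions are

$$(c_{il}-c_{ij})\lambda_i=(c_{jl}-c_{ij})\lambda_j$$

and the two equations obtained by permuting $i,j,k$ cyclically. The determinant of this system is the difference of the two sides of (5). Thus *(5) holds if and only if $c$ has a nonconstant drawing on $\{i,j,k,l\}$.*

Let $\mathcal G_n$ be the set of $c\in\mathcal S^n$ that satisfy (5) for all quadruples of distinct indices. We call its members *slope matrices*. For a nonempty compact set $D\subset\mathbb R$, let

$$\mathcal G_n(D):=\{c\in\mathcal G_n\mid c_{ii}\in D,\ \min D\le c_{ij}\le\max D\ \ \forall\, i,j\}.$$

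If $c_{il}=c_{jl}$, then the difference of the two sides of (5) factors as

$$(c_{il}-c_{ij})(c_{jk}-c_{ik})(c_{il}-c_{kl}).$$

Hence a slope matrix satisfies, for distinct $i,j,k,l$,

$$c_{il}=c_{jl}\ \text{ and }\ c_{ik}\ne c_{jk}\quad\Longrightarrow\quad c_{il}\in\{c_{ij},c_{kl}\}. \tag{6}$$

The factorization also shows that repeating an index preserves (5), so slope matrices are closed under reindexing. They are closed under direct sums, since a quadruple meeting both summands can be drawn on the two points $(0,0)$ and $(1,0)$. Finally, applying one affine function to all off-diagonal entries preserves (5).

**LEMMA 3.1.** *The proper matrices are dense in $\mathcal G_n$.*

*Proof.* Proper matrices satisfy (5). We prove density by induction on $n$, the cases $n\le2$ being trivial. Let $c\in\mathcal G_n$ with $n\ge3$. Call a set $J$ of indices a *module* if $2\le|J|<n$ and, for each $k\notin J$, the entry $c_{jk}$ is the same for all $j\in J$.

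*Step 1. Suppose that $c$ has a module $J$.* Fix $j_0\in J$. By induction, the principal submatrices on $J^c\cup\{j_0\}$ and on $J$ can be approximated by proper matrices. Let $z$ and $z'$ be drawings of two such approximations by distinct points. Use the points $z_k$ for $k\notin J$ and $z_{j_0}+tz'_j$ for $j\in J$. For small $t>0$ their abscissas are distinct. The slopes within $J$ are those of $z'$, and the slope from $j\in J$ to $k\notin J$ tends to that from $z_{j_0}$ to $z_k$ as $t\downarrow0$. Thus $c$ is a limit of proper matrices.

It remains to show that $c$ either is proper or has a module.

*Step 2. Suppose that no three indices have three distinct off-diagonal entries.* We show by induction on $m\ge2$ that $\{1,\dots,m\}$ splits into two nonempty sets between which $c$ is constant. For $m=n$, the larger set is then a module.

The case $m=2$ is clear. Suppose that $\{1,\dots,m-1\}$ has such a split with value $s$. The graph on this set with edges $\{ij\mid c_{ij}\ne s\}$ has at least two components. If $c_{im}=s$ throughout some component, we split off that component.

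Otherwise every component contains an $i$ with $c_{im}\ne s$. If $i$ and $l$ are two such indices in different components, then $c_{il}=s$, and the hypothesis of this step gives $c_{im}=c_{lm}$. Hence all entries $c_{im}\ne s$ with $i<m$ have a common value $t$. If some entry $c_{jm}$ with $j<m$ equaled $s$, then some component would contain an edge $ij$ with $c_{im}=t$ and $c_{jm}=s$. An index $l$ in another component with $c_{lm}=t$ would then contradict (6) with $k=m$. So $c_{im}=t$ for all $i<m$, and we split off $\{m\}$.

*Step 3. Suppose, after renumbering, that $c_{12},c_{13},c_{23}$ are distinct.* Draw $\{1,2,3\}$ as a nondegenerate triangle $z_1z_2z_3$. We work in the projective plane. For a finite point $z_i$, let $\ell_{ik}$ be the line through $z_i$ with slope $c_{ik}$. We use the following observation.

> (∗) If a nondegenerate triangle $z_iz_jz_l$ is a drawing on $\{i,j,l\}$ and $k$ is a fourth index, then $\ell_{ik},\ell_{jk},\ell_{lk}$ have exactly one common point.

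To see this, take a nonconstant drawing on $\{i,j,k,l\}$. Its restriction to $\{i,j,l\}$ is the image of the given triangle under a map $z\mapsto\rho z+z_0$, because the three side slopes are distinct. If $\rho\ne0$, the three lines meet in a finite point. If $\rho=0$, then $c_{ik}=c_{jk}=c_{lk}$, and they meet at infinity. The common point is unique because the lines do not all coincide.

For $k>3$, define $z_k$ as the common point of $\ell_{1k},\ell_{2k},\ell_{3k}$. Let $J$ be the set of indices whose points are finite. We claim that

$$z_k\in\ell_{jk}\qquad\forall\, j\in J,\ k\ne j. \tag{7}$$

When both points are finite, this assertion is symmetric in $j$ and $k$. It therefore holds by construction if $j\le3$ or $k\le3$. Let $j,k>3$.

Suppose first that some side line $z_iz_l$ of the original triangle contains neither $z_j$ nor $z_k$. Then $\ell_{ik}$ and $\ell_{lk}$ meet only in $z_k$, and (∗) for the triangle $z_iz_jz_l$ gives (7).

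Otherwise one of $z_j,z_k$ is a vertex and the other lies on the opposite side line. By symmetry we may assume that $z_j=z_1$, that $z_k$ lies on the line $z_2z_3$, and that $z_k\ne z_3$. Then

$$c_{2j}=c_{12},\qquad c_{3j}=c_{13},\qquad c_{3k}=c_{23}.$$

It suffices to show that $c_{jk}=c_{1k}$, so suppose not. Applying (6) to $(1,j,k,3)$ gives $c_{1j}=c_{13}$. Applying it to $(1,j,k,2)$ then gives $c_{2k}=c_{12}$. Thus $\ell_{2k}$ differs from the line $z_2z_3$, so $z_k=z_2$. It follows that $c_{2j}=c_{12}=c_{1k}\ne c_{jk}$. Now (6), applied to $(2,k,j,3)$, gives

$$c_{23}\in\{c_{2k},c_{3j}\}=\{c_{12},c_{13}\},$$

a contradiction. This proves (7).

If some index lies outside $J$, then (7) shows that $J$ is a module. Otherwise $z$ is a nonconstant drawing of $c$. Either its points are distinct and $c$ is proper, or the indices placed at a repeated point form a module. ∎

The next lemma is the building block for the constructions in section 4.

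**LEMMA 3.2.** *Let $a<b$, $c\in\mathcal G_n([a,b])$, and $\epsilon>0$, and let $N$ be a nondegenerate compact interval. There are a piecewise linear $\varphi:N\to\mathbb R$ and disjoint nondegenerate compact intervals $J_1,\dots,J_n$ in the interior of $N$ such that $\varphi$ has slope $c_{ii}$ on $J_i$, has slopes in $\{a,b\}$ elsewhere, and satisfies*

$$|\varphi[\xi,\zeta]-c_{ij}|<\epsilon\qquad\forall\,\xi\in J_i,\ \zeta\in J_j,\ i\ne j. \tag{8}$$

*Proof.* Contract the off-diagonal entries of $c$ slightly toward $(a+b)/2$ and apply Lemma 3.1. This gives $n$ points whose pairwise slopes lie in $(a,b)$ and are within $\epsilon/2$ of the $c_{ij}$. After a scaling and a translation, their abscissas lie in the interior of $N$. Through the $i$th point draw a segment of slope $c_{ii}$. If the segments are short enough, then (8) holds, and the slope between the facing endpoints of consecutive segments lies in $(a,b)$. Join such endpoints by one piece of slope $a$ and one of slope $b$. Extend to the ends of $N$ with slope $b$. ∎

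We call $\varphi$ an $\epsilon$-*template* for $c$ on $N$, and we call the intervals $J_i$ its *marks*.

## 4. Bounds and realization for the Bouligand Jacobian

In this section we study which sets $\mathcal L_n(f,\xi)$ are possible. We begin with the outer bound and its generic exactness.

**PROPOSITION 4.1.**

(a) *If $f$ is strictly continuous, then $\mathcal L_n(f,\xi)\subseteq\mathcal G_n(\partial_Bf(\xi))$ for all $n$ and $\xi$.*

(b) *For every $f$ in a dense $G_\delta$ subset of $\mathcal F(a,b)$, we have $\mathcal L_n(f,\xi)=\mathcal G_n(\{a,b\})$ for all $n$ and all $\xi\in\mathbb R$. In particular, equality holds in (a) for these $f$.*

*Proof.* (a) Consider four coordinates of $\lambda\in D_f^n$. If they are not all equal, the corresponding points of the graph of $f$ form a nonconstant drawing of $f^{[1]}(\lambda)$. If they are all equal, both sides of (5) vanish. Thus $f^{[1]}(\lambda)\in\mathcal G_n$, and the same holds for limits. The diagonal entries of a limit lie in $\partial_Bf(\xi)$ by definition. Every entry of $f^{[1]}(\lambda)$ is a value or an average of $f'$ near $\xi$, which gives the remaining bounds.

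(b) For each positive integer $m$, let $\mathcal U_m$ consist of the $f\in\mathcal F(a,b)$ with the following property: for every $\xi\in[-m,m]$ there is a $t$ with $0<|t|<1/m$ and

$$\mathrm{dist}\big(f[\xi,\xi+t],\{a,b\}\big)<1/m.$$

For fixed $t$ this inequality is an open condition on $(f,\xi)$, so $\mathcal U_m$ is open by the compactness of $[-m,m]$. It contains every locally piecewise linear function in $\mathcal F(a,b)$ with slopes in $\{a,b\}$. Such functions are dense, as one sees by interpolating on a fine grid with two pieces in each cell. If $f$ lies in every $\mathcal U_m$, then $f'(\xi)\in\{a,b\}$ for all $\xi\in D_f$. By (a), we then have $\mathcal L_n(f,\xi)\subseteq\mathcal G_n(\{a,b\})$.

Next, fix $c\in\mathcal G_n(\{a,b\})$, an open interval $J$, and $\epsilon>0$. Let $\mathcal U(c,J,\epsilon)$ consist of the $f\in\mathcal F(a,b)$ for which there are disjoint nondegenerate compact intervals $J_1,\dots,J_n\subset J$ such that $f$ satisfies (8) and the mean of $f'$ over each $J_i$ differs from $c_{ii}$ by less than $\epsilon$. This set is open. It is also dense, because replacing $f'$ on a short interval $N\subset J$ by the derivative of a template changes $f$ by at most $(b-a)|N|$.

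Let $f\in\mathcal U(c,J,\epsilon)$. Since $c_{ii}$ is an endpoint of $[a,b]$, there is a $\lambda_i\in J_i\cap D_f$ with $|f'(\lambda_i)-c_{ii}|<\epsilon$. Thus $f^{[1]}(\lambda)$ is entrywise within $\epsilon$ of $c$ for some $\lambda\in J^n$.

Now intersect all the sets $\mathcal U_m$ and all the sets $\mathcal U(c,J,\epsilon)$, where $c$ ranges over a countable dense subset of each $\mathcal G_n(\{a,b\})$, the endpoints of $J$ are rational, and $\epsilon$ is rational. The result follows from Baire's theorem and the closedness of $\mathcal L_n(f,\xi)$. ∎

Together with Lemma 2.2, part (b) characterizes $\partial_Bf^\square(x)$ by $O(n^4)$ explicit conditions on $c$, for a class of functions that satisfy (4) at no point.

We turn to individual functions. Fix $a<b$ and let

$$\mathcal G_n^\circ:=\{c\in\mathcal G_n([a,b])\mid a<c_{ii}<b\ \ \forall\, i\}.$$

For sets $\mathcal K_n\subseteq\mathcal G_n^\circ$, $n\ge1$, with union $\mathcal K$, consider the following rules.

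- (R1) Each $\mathcal K_n$ is relatively closed in $\mathcal G_n^\circ$.
- (R2) $\mathcal K$ is closed under reindexing.
- (R3) For each $c\in\mathcal K$ there is a $v$ such that $c\oplus_ve\in\mathcal K$ for all $e\in\mathcal K$.

The next proposition shows that there are no further restrictions.

**PROPOSITION 4.2.** *Let $\mathcal K_n\subseteq\mathcal G_n^\circ$ for $n\ge1$. There is an $f\in\mathcal F(a,b)$ with*

$$\mathcal L_n(f,0)\cap\mathcal G_n^\circ=\mathcal K_n\qquad\forall\, n$$

*if and only if (R1)–(R3) hold. In that case $f$ can be chosen piecewise linear outside every open interval containing $0$.*

*Proof.* Necessity follows from Lemma 2.3 and Proposition 4.1(a). For sufficiency, if $\mathcal K$ is empty we take $f(\xi)=b\xi$. Otherwise choose a countable dense subset of each $\mathcal K_n$, and list the members of these subsets in a sequence $c^1,c^2,\dots$ in which each occurs infinitely often. Let $v^k$ be the vector given by (R3) for $c^k$. Since $\mathcal K_1\neq\emptyset$ by (R2), and since (5) does not involve the diagonal, $c^k\oplus_{v^k}[b]$ is a slope matrix with entries in $[a,b]$.

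We construct nested intervals, starting from $N_0=[0,1]$. At stage $k$, take a $(1/k)$-template $\varphi_k$ for $c^k\oplus_{v^k}[b]$ on $N_{k-1}$. Denote its last mark, which has slope $b$, by $J_*^k$, and call the other marks *ordinary*. Choose a nondegenerate compact interval $N_k$ in the interior of $J_*^k$. Take it so short that $|N_k|<1/k$ and that $k(b-a)|N_k|$ is smaller than both the distance between any two marks of stage $k$ and the distance from $N_k$ to the endpoints of $J_*^k$.

After a translation, $\bigcap_kN_k=\{0\}$. Define $f$ by $f(0)=0$ and, almost everywhere,

$$f'=\varphi_k'\ \text{ on }N_{k-1}\setminus N_k,\qquad f'=b\ \text{ outside }N_0.$$

Then $f\in\mathcal F(a,b)$, and $f$ is piecewise linear away from $0$. On $N_{k-1}$, the derivatives $f'$ and $\varphi_k'$ differ only on $N_k$, and by at most $b-a$. This has two consequences. First, $f$ satisfies (8) for the marks of stage $k$ with $\epsilon=2/k$. Second, $|f[0,\zeta]-b|<1/k$ when $\zeta$ is an endpoint of $J_*^k$, so $f'(0)=b$ if this derivative exists.

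By choosing an interior point of each ordinary mark of stage $k$, we see that every matrix in our list lies in the corresponding set $\mathcal L_n(f,0)$. These sets are closed, so $\mathcal K_n\subseteq\mathcal L_n(f,0)$.

Conversely, let $\lambda\in D_f^n$ satisfy $a<f'(\lambda_i)<b$ for all $i$. Then each $\lambda_i$ lies in an ordinary mark. Let $k_1<\dots<k_m$ be the stages of these marks. The function $f$ is affine on each ordinary mark, and all marks of stages later than $k$ lie in $J_*^k$. Hence $f^{[1]}(\lambda)$ is entrywise within $2/k_1$ of a reindexing of

$$c^{k_1}\oplus_{v^{k_1}}\Big(c^{k_2}\oplus_{v^{k_2}}\big(\cdots\oplus_{v^{k_{m-1}}}c^{k_m}\big)\Big).$$

This reindexing lies in $\mathcal K_n$ by (R3) and (R2). Each ordinary mark has positive distance from $0$, so $k_1\to\infty$ as $\lambda\to0$. Every member of $\mathcal L_n(f,0)\cap\mathcal G_n^\circ$ is therefore a limit of members of $\mathcal K_n$, and (R1) completes the proof. ∎

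For families closed under direct sums, we can make $f$ differentiable at $0$ and control the whole Jacobian. For $c\in\mathcal G_n([a,b])$, let $c^\circ$ be the principal submatrix on $\{i\mid a<c_{ii}<b\}$. By convention, the condition $c^\circ\in\mathcal K$ holds when this index set is empty.

**PROPOSITION 4.3.** *Let $a<0<b$. Suppose that the sets $\mathcal K_n\subseteq\mathcal G_n^\circ$ satisfy (R1) and (R2), and that $\mathcal K$ contains $[0]$ and is closed under direct sums. Then there is an $f\in\mathcal F(a,b)$ with*

$$\mathcal L_n(f,0)=\{c\in\mathcal G_n([a,b])\mid c^\circ\in\mathcal K\}\qquad\forall\, n. \tag{9}$$

*Moreover, $f$ vanishes on $(-\infty,0]$, is piecewise linear on $[t,\infty)$ for every $t>0$, and has $f'(0)=0$.*

*Proof.* List countable dense subsets of the right-hand sides of (9) in a sequence $c^1,c^2,\dots$, with each member repeated infinitely often. Let

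$$W_k:=[2^{-k},\,2^{-k}+4^{-k}],\qquad k\ge1. \tag{10}$$

Put $f=0$ on $(-\infty,0]$. On $W_k$, let $f'$ be the derivative of a $(1/k)$-template for $c^k$. On the gap between $W_{k+1}$ and $W_k$, let $f$ be piecewise linear with slopes in $\{a,b\}$, equal values at the two ends, and oscillation at most $4^{-k}$. This is possible because $a<0<b$. To the right of $W_1$, let $f'=b$. Then $f(\xi)=O(\xi^2)$, so $f'(0)=0$. Points in the marks show that the right-hand side of (9) is contained in the left.

For the converse, let $\xi\in W_k$, and let $\zeta$ lie in $(-\infty,0]$ or in some $W_l$ with $l>k$. Then $\xi-\zeta\ge2^{-k-2}$ and $f(\xi)-f(\zeta)=O(4^{-k})$, so $f[\xi,\zeta]=O(2^{-k})$. A point where $a<f'<b$ lies either in $(-\infty,0]$ or in a mark belonging to an index of some $(c^k)^\circ$. Thus, as $\lambda\to0$ through vectors of such points, $f^{[1]}(\lambda)$ differs by $o(1)$ from a reindexing of a direct sum of $[0]$ and matrices $(c^k)^\circ$. Such a reindexing belongs to $\mathcal K$.

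Now let $c\in\mathcal L_n(f,0)$. Proposition 4.1(a) gives $c\in\mathcal G_n([a,b])$. Applying the preceding paragraph to the indices of $c^\circ$ and using (R1), we obtain $c^\circ\in\mathcal K$. ∎

These functions are directionally differentiable everywhere, and (4) fails only on one side of one point. Our first corollary shows that Proposition 4.1(a) cannot be improved for any value of $\partial_Bf(\xi)$.

**COROLLARY 4.4.** *For every nonempty compact $D\subset\mathbb R$, there is a Lipschitz function $f$ with $\partial_Bf(0)=D$ and $\mathcal L_n(f,0)=\mathcal G_n(D)$ for all $n$.*

*Proof.* If $D$ has one point, take $f$ linear. If it has two, use Proposition 4.1(b). Otherwise, note that adding a linear function to $f$ shifts all entries by a constant. We may therefore assume that $0\in D$ and $a:=\min D<0<b:=\max D$. Apply Proposition 4.3 with $\mathcal K_n=\mathcal G_n(D)\cap\mathcal G_n^\circ$. ∎

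The second corollary shows that new information appears in every order.

**COROLLARY 4.5.** *Let $a<0<b$ and $n\ge2$. Let $U$ be any relatively open subset of $\mathcal G_n^\circ$ that is invariant under permutations of the indices and whose members have distinct diagonal entries and nonzero off-diagonal entries. Then there is a directionally differentiable $f_U\in\mathcal F(a,b)$ such that the following hold:*

(a) *$\mathcal L_m(f_U,0)=\mathcal G_m([a,b])$ for all $m<n$.*

(b) *$\mathcal L_n(f_U,0)=\mathcal G_n([a,b])\setminus U$.*

(c) *In every order, the Clarke Jacobian $\partial f_U^\square(0)$ is independent of $U$.*

*Proof.* Let $\mathcal K_m$ consist of the $c\in\mathcal G_m^\circ$ that have no reindexing in $U$. Rules (R1) and (R2) are immediate. A reindexing of a direct sum that uses both summands has a zero off-diagonal entry, so $\mathcal K$ is closed under direct sums. A reindexing that repeats an index has two equal diagonal entries. Hence $\mathcal K_m=\mathcal G_m^\circ$ for $m<n$, and $\mathcal K_n=\mathcal G_n^\circ\setminus U$. Proposition 4.3 now gives (a) and (b).

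Since (5) does not involve the diagonal, (9) yields

$$\mathcal G_m(\{a,b\})\subseteq\mathcal L_m(f_U,0)\subseteq\mathcal G_m([a,b])\subseteq\mathrm{conv}\,\mathcal G_m(\{a,b\})\qquad\forall\, m.$$

Part (c) follows from Lemma 2.2(a) and the linearity of $T_{p,c}$ in $c$. ∎

Nonempty sets $U$ exist, because the conditions on the entries are open and any matrix with all off-diagonal entries equal to $b/2$ satisfies (5). By Lemma 2.2(b), different sets $U$ give different Bouligand Jacobians in order $n$.

## 5. Applications to decision problems

In this section we show that two basic questions about $\partial_Bf^\square(0)$ admit no algorithm, even for matrices of order two and a fixed $f$. In both examples the scalar set $\partial_Bf(0)$ is explicit, so the difficulty arises only on passing to matrices.

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich [9]. It states that for every recursively enumerable $A\subseteq\mathbb Z$ there is a polynomial $P\in\mathbb Z[w_1,\dots,w_r]$ such that $A$ is the set of first coordinates of the zeros of $P$ in $\mathbb Z^r$. Fix such a set $A$ that is not recursive and satisfies $0\in A=-A$. Let $P$ be a corresponding polynomial, of degree $d$. Define

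$$E(w):=P(w)^2+(1+\|w\|^2)^d\sum_{j=1}^r\sin^2\pi w_j,$$

$$\rho(t):=\ln(1+t^2),\qquad w_j(t):=\rho(t)\sin\big(\rho(t)^{2j}\big),\quad j=1,\dots,r,$$

$$\delta(t):=\frac1{1+E(w(t))},\qquad\theta(t):=2^{-1-w_1(t)^2},$$

$$\Phi(\theta,t):=\frac{\sin2\pi t}{2\pi}+\frac\theta4\,(3\cos\pi t-\cos^3\pi t),$$

and finally

$$g(t):=\delta(t)\,\Phi(\theta(t),t),\qquad f(\xi):=-\xi^2g(1/\xi)\ \ (\xi\ne0),\qquad f(0):=0. \tag{11}$$

**PROPOSITION 5.1.** *The function $f$ in (11) has the following properties.*

(a) *It is strictly continuous, differentiable everywhere, and real analytic on $\mathbb R\setminus\{0\}$. Moreover, $\partial_Bf(0)=[-1-3\pi/8,\ 1]$.*

(b) *For $0<s<1$, let $c(s):=\begin{bmatrix}1&s\\ s&1\end{bmatrix}$. Then $T_{c(s)}\in\partial_Bf^\square(0)$ if and only if $s=2^{-1-m^2}/k$ for some $m\in A$ and some odd integer $k\ge1$.*

(c) *No algorithm decides, given a rational $s$, whether $T_{c(s)}\in\partial_Bf^\square(0)$.*

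*Proof.* We first show that every $\bar w\in\mathbb R^r$ is a cluster point of $w(t)$ as $t\to\infty$. Let $\rho_0=R$ be large. On the interval $[\rho_{j-1},\rho_{j-1}+2\pi R^{1-2j}]$, the function $\rho^{2j}$ increases by more than $2\pi$. So we may successively choose $\rho_j$ in this interval with $\rho_j\sin(\rho_j^{2j})=\bar w_j$. Then $\rho_r-\rho_j=O(R^{-1-2j})$, while the derivative of $\rho\sin(\rho^{2j})$ between these points is $O(R^{2j})$. Hence $w(t)=\bar w+O(1/R)$ when $\rho(t)=\rho_r$.

Let $\Gamma$ be the set of cluster points of $(\theta(t),\delta(t))$ as $|t|\to\infty$. We claim that

$$\{\bar\theta>0\mid(\bar\theta,1)\in\Gamma\}=\{2^{-1-m^2}\mid m\in A\}. \tag{12}$$

The inclusion $\supseteq$ follows by taking $\bar w$ to be an integer zero of $P$. Conversely, suppose that $E(w^\nu)\to0$ and $2^{-1-(w_1^\nu)^2}\to\bar\theta>0$. Let $z^\nu$ be an integer vector nearest to $w^\nu$. Since $|\sin\pi w_j^\nu|\ge2|w_j^\nu-z_j^\nu|$, we have

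$$(1+\|w^\nu\|^2)^{d/2}\,\|w^\nu-z^\nu\|\to0.$$

The mean value theorem gives $P(z^\nu)-P(w^\nu)\to0$. As $P(w^\nu)\to0$, the integer $P(z^\nu)$ is eventually zero, so $z_1^\nu\in A$. The sequence $z_1^\nu$ is bounded because $\bar\theta>0$. This proves (12).

The derivatives $\theta'(t)$ and $\delta'(t)$ are bounded by a polynomial in $\rho(t)$ times $|\rho'(t)|$, so they tend to zero as $|t|\to\infty$. In particular, bounded shifts of $t$ do not affect limits of $(\theta(t),\delta(t))$. Also, $g$ is bounded and

$$g'(t)=\delta(t)\Big(1-\sin^2\pi t\,\big(2+\tfrac{3\pi}4\theta(t)\sin\pi t\big)\Big)+o(1). \tag{13}$$

Here $0<\delta\le1$ and $0<\theta\le1/2$, so the factor multiplying $\sin^2\pi t$ lies between $2-3\pi/8>0$ and $2+3\pi/8$. A direct calculation gives, for all nonzero $t$ and $u$, including $t=u$,

$$f[1/t,1/u]=g[t,u]-\frac{g(t)}t-\frac{g(u)}u. \tag{14}$$

(a) Analyticity away from $0$ is clear, and $f'(0)=0$ because $g$ is bounded. By (13) and (14), $f'$ is locally bounded and its cluster values at $0$ lie in the stated interval. Since $0\in A$, we have $(1/2,1)\in\Gamma$. For these parameter values, the main term of (13) covers the whole interval as $t$ runs through a period.

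(b) By Lemma 2.2(b), we must determine when $c(s)\in\mathcal L_2(f,0)$. Since $f'(0)\ne1$, (14) shows that this holds if and only if there are sequences $t^\nu,u^\nu$, tending to infinity in absolute value, with

$$g'(t^\nu)\to1,\qquad g'(u^\nu)\to1,\qquad g[t^\nu,u^\nu]\to s.$$

Suppose that such sequences exist. By (13), $\delta(t^\nu)\to1$, and the distances from $t^\nu$ and $u^\nu$ to $\mathbb Z$ tend to zero. The differences $u^\nu-t^\nu$ are bounded, because $g$ is bounded and $s\ne0$. Along a subsequence, $u^\nu-t^\nu\to k\in\mathbb Z$ and $\theta(t^\nu)\to\bar\theta$. If $k=0$, then (13) gives $s=1$, which is excluded. Now

$$\Phi(\bar\theta,j)=(-1)^j\,\bar\theta/2\qquad\forall\, j\in\mathbb Z.$$

Since $s>0$, it follows that $k$ is odd and $s=\bar\theta/|k|$. By (12), $s$ has the required form.

Conversely, let $m\in A$ and let $k\ge1$ be odd. By (12) and a bounded shift, there are odd integers $t^\nu$ with $|t^\nu|\to\infty$ and $(\theta(t^\nu),\delta(t^\nu))\to(2^{-1-m^2},1)$. Taking $u^\nu=t^\nu+k$ gives the required limits.

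(c) By (b), the number $s=2^{-1-m^2}$ gives a member of $\partial_Bf^\square(0)$ exactly when $m\in A$. An algorithm for the former question would therefore decide $A$. ∎

In the analysis of generalized Newton methods [11], one usually needs to know only whether all elements of a Bouligand Jacobian are nonsingular. We next show that this question is also undecidable. For $\omega\in[3/2,8/5]$, define $H_\omega:\mathcal S^2\to\mathcal S^2$ by

$$H_\omega(x):=f^\square(x)-3x+2\,\mathrm{tr}[x]\,I+\frac\omega2(qx-xq),\qquad q:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

**PROPOSITION 5.2.**

(a) *For every nonempty compact $\Omega\subseteq[3/2,8/5]$, there is a nondecreasing, Lipschitz, directionally differentiable $f$ with $\partial_Bf(0)=\{0,1,4\}$ such that, for $\omega\in[3/2,8/5]$, the set $\partial_BH_\omega(0)$ contains a singular element if and only if $\omega\in\Omega$.*

(b) *There is one such $f$, piecewise linear away from $0$ with a computable sequence of rational pieces, for which no algorithm decides this question for rational $\omega$.*

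*Proof.* (a) Choose a sequence $\omega_k\in\Omega$ whose set of cluster points is $\Omega$, and put $s_k:=3-\omega_k^2\in[1/4,3/4]$. On the interval $W_k$ of (10), use the coordinate $\tau=4^k(\xi-2^{-k})\in[0,1]$ and set, almost everywhere,

$$f'(\xi):=\begin{cases}4&\text{if }\min\{\tau,1-\tau\}<2^{-k-3},\\ 0&\text{if }\min\{\tau,1-\tau\}>s_k/2,\\ 1&\text{otherwise.}\end{cases}$$

Let $f'=1$ outside the intervals $W_k$, and let $f(0)=0$. Then $f(\xi)=\xi+O(\xi^2)$, and $f$ has the stated regularity and the stated set $\partial_Bf(0)$. Call the pieces of slope $4$ *steep* and those of slope $0$ *flat*.

Let $c\in\mathcal L_2(f,0)$. Clearly $c_{12}\le4$. We need two further facts.

(i) If $c_{11}=c_{22}=4$, the possible values of $c_{12}$ are exactly $4$, $1$, and the numbers $3-\bar\omega^2$ with $\bar\omega\in\Omega$. Indeed, two points in the same steep piece give the value $4$. Points in different intervals $W_k$ give the limit $1$, by the estimate in the proof of Proposition 4.3 applied to $f(\xi)-\xi$. Points in the two steep pieces of $W_k$ give $s_k+O(2^{-k})$.

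(ii) If a diagonal entry of $c$ is $0$, then $c_{12}\le1$. To see this, consider an interval near $0$ with an endpoint in a flat piece. If it meets a steep piece, let $l$ be the least index such that it meets a steep piece of $W_l$. The interval then has length at least $4^{-l}/16$, while the steep pieces that it meets have total length $O(8^{-l})$. So the mean of $f'$ over it is at most $1+O(2^{-l})$, and $l\to\infty$ as the interval shrinks to $0$.

Each element of $\partial_BH_\omega(0)$ is the sum of some $T_{p,c}$ and the linear part of $H_\omega$. Conjugation by $p$ changes that linear part at most in the sign of $\omega$. Put

$$\alpha:=\frac{c_{11}+c_{22}}2,\qquad\beta:=\frac{c_{11}-c_{22}}2,\qquad\gamma:=c_{12}.$$

In the basis $I$, $\mathrm{diag}[1,-1]$, $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the determinant of the conjugated element is

$$\det\begin{bmatrix}\alpha+1&\beta&0\\ \beta&\alpha-3&\pm\omega\\ 0&\mp\omega&\gamma-3\end{bmatrix}=(\alpha+1)\big((\alpha-3)(\gamma-3)+\omega^2\big)-\beta^2(\gamma-3). \tag{15}$$

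*Case 1.* A diagonal entry of $c$ is $0$. Then $0\le\alpha\le2$, and $\gamma\le1$ by (ii). So (15) is positive.

*Case 2.* The diagonal is $(1,1)$, $(1,4)$, or $(4,1)$. Then (15) decreases in $\gamma$. At $\gamma=4$ it equals $2(\omega^2-2)$ or $\frac72(\omega^2-\frac12)-\frac94$, and both numbers are positive.

*Case 3.* The diagonal is $(4,4)$. Then (15) equals $5(\gamma-3+\omega^2)$. By (i), this vanishes for some possible $\gamma$ if and only if $\omega\in\Omega$.

(b) Let $m_1,m_2,\dots$ be a computable enumeration of the nonnegative members of $A$ in which each occurs infinitely often. Take $\omega_k:=3/2+2^{-m_k-4}$, and let $\Omega$ be the closure of this sequence. The pieces of $f$ are then rational and computable. For every integer $m\ge0$, the number $3/2+2^{-m-4}$ lies in $\Omega$ if and only if $m\in A$. ∎

## 6. Final remarks

The Bouligand Jacobian of $f^\square$ has an explicit description at two extremes: for functions satisfying (4), by [4], and for generic Lipschitz functions, by Proposition 4.1. Proposition 5.1 shows that no description with a decidable membership test covers all strictly continuous functions, or even all differentiable ones given by closed formulas. The applications in [4] to semidefinite complementarity problems are unaffected, since $\max\{0,\cdot\}$ satisfies (4).

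Proposition 4.2 classifies only the multipliers whose diagonal avoids the extreme slopes $a$ and $b$. The three rules alone cannot characterize the whole family $\mathcal L_n(f,0)$. For example, the slope matrices with zero diagonal and entries in $[-1,1]$ obey all three, whereas $\partial_Bf(0)=\{0\}$ forces every multiplier to vanish. A classification of the whole family would have to express that secant slopes are averages of derivatives, and we do not have one.
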